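# Uniqueness of Complex $S$-Estimators at Circular Log-Plurisuperharmonic Distributions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Complex-valued $S$-estimators are defined and computed just like real-valued ones. This paper shows that they have a uniqueness property that real-valued $S$-estimators lack. Suppose that the data are circular about an unknown center, and that their negative log-density is plurisubharmonic on $\mathbb C^p$, strictly so on a dense open set. Such data may be heavy-tailed and non-elliptical, with no symmetry that determines a shape matrix. Suppose also that $1-\rho(e^s)$ is log-concave, as it is for the minimum volume ellipsoid, bisquare, Rocke, and Gaussian and $t$ $S_q$ functions. Then the $S$-functional is unique, and its location is the center. For Lipschitz, piecewise continuously differentiable weights, the estimating equations almost surely have exactly one solution in all sufficiently large samples, even with a sufficiently small fraction of arbitrary outliers. The proofs combine Berndtsson's complex Prékopa theorem with a new Anderson-type inequality for plurisubharmonic functions. An explicit density formula gives a unique minimum volume ellipsoid on $\mathbb C^2$ but not on $\mathbb R^2$.

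**INDEX TERMS** Anderson's inequality, complex-valued $S$-estimator, geodesic convexity, non-elliptical distribution, plurisubharmonic function, uniqueness.

## I. INTRODUCTION

$S$-estimators of location and scatter attain a high breakdown point by solving a non-convex problem. Fishbone and Mili [1] extended them to complex-valued data for use in array processing. At complex elliptically symmetric (CES) distributions, they obtained counterparts of the real-valued results of Davies [2] and Lopuhaä [3]. They also cautioned that a finite sample generally gives many solutions.

Complex signals are often circular without being elliptical. A linear mixture of independent heavy-tailed sources is one example. For such data, it is not clear that an $S$-estimator has a well-defined target. In the real-valued case, Tatsuoka and Tyler [4] proved uniqueness for a class of densities that are invariant, in suitable coordinates, under permutations and sign changes. They also showed that central symmetry and unimodality do not suffice. In their class, as in the elliptical one, symmetry identifies the shape matrix in advance.

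This paper asks whether the complex structure can itself force uniqueness. We show that it does when the negative log-density is circular and plurisubharmonic, subject to a mild strictness assumption and a condition on $\rho$. For sufficiently smooth $\rho$, it also removes all spurious solutions of the estimating equations. The real-valued analog of the uniqueness statement is false.

The argument has a scatter part and a location part. Many monotone $M$-estimators have a loss that is geodesically convex for each observation [5]. A bounded $\rho$ does not, but convexity reappears after integration. This step applies a theorem of Berndtsson [6], [7], whose use for volume inequalities is due to Cordero-Erausquin [8] (see also [9], [10]). Artstein-Avidan and Katzin [11] observed that inequalities of this kind, with their equality cases, would imply uniqueness of optimal ellipsoids for convex bodies. The recently announced logarithmic Brunn–Minkowski inequality [12] gives such inequalities for real even log-concave measures. The densities considered here need not be log-concave or have convex superlevel sets.

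For the same reason, Anderson's inequality [13] is not available in general for the location part. We prove a plurisubharmonic replacement, which also extends Pólya's lemniscate area theorem [14] to several variables. A perturbation argument then makes both inequalities strict. To our knowledge, the replacement and the resulting uniqueness theorems are new.

Section II introduces the distributions, Section III the estimators, and Section IV the condition on $\rho$. Section V proves uniqueness. Section VI gives the real-valued counterexample, and Section VII treats samples and outliers.

Throughout, $p\ge2$ and $j=\sqrt{-1}$. The Hermitian transpose and determinant of $X$ are $X^{\mathsf H}$ and $|X|$, and $d=d(x,\mu,\Sigma)=(x-\mu)^{\mathsf H}\Sigma^{-1}(x-\mu)$. Scatter matrices are Hermitian positive definite. A function $q$ is *circular* if $q(e^{j\alpha}z)=q(z)$ for all real $\alpha$. Its *circular average* is $q^\circ(z)=\frac1{2\pi}\int_0^{2\pi}q(e^{j\alpha}z)\,\mathrm d\alpha$. Expectation under $Q$ is $\mathrm E_Q$, and the subscript is omitted for the model distribution $P$.

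## II. CIRCULAR LOG-PLURISUPERHARMONIC DISTRIBUTIONS

An upper semicontinuous function $\psi:\mathbb C^p\to[-\infty,\infty)$, not identically $-\infty$, is *plurisubharmonic* (psh) if it satisfies the sub-mean-value inequality on every complex line. For a $C^2$ function, this means that the Levi matrix $[\partial^2\psi/\partial z_k\partial\bar z_l]$ is positive semidefinite. Sums of psh functions are psh. So is $V(\log\|F\|^2)$ whenever $F\not\equiv0$ is a holomorphic map and $V$ is convex and nondecreasing.

*Definition 1 (CLP distributions):* A distribution is circular log-plurisuperharmonic (CLP) with center $\mu_0$ if it has a density
$$f(x)=\exp(-\psi(x-\mu_0)),$$
where $\psi$ is circular and psh on $\mathbb C^p$. It is *strictly CLP* if, in addition, $\psi$ is $C^2$ with a positive definite Levi matrix on a dense open set.

A CLP density is everywhere positive. Both classes are preserved by invertible complex affine maps.

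*Proposition 1 (Examples):* Let $M_1,\dots,M_L$ be nonzero positive semidefinite matrices with a positive definite sum. Suppose that each $V_l(s)=-\log\varphi_l(e^s)$ is real-analytic, convex, nondecreasing, and not affine. Then any density of the form
$$f(z)\propto\prod_{l=1}^L\varphi_l(z^{\mathsf H}M_lz)\tag{1}$$
is strictly CLP.

*Proof:* Each $V_l(\log z^{\mathsf H}M_lz)$ is circular and psh. With $y=M_l^{1/2}z\ne0$ and $\eta=M_l^{1/2}\xi$, its Levi form in direction $\xi$ is
$$V_l''\,\frac{|y^{\mathsf H}\eta|^2}{\|y\|^4}+V_l'\,\frac{\|y\|^2\|\eta\|^2-|y^{\mathsf H}\eta|^2}{\|y\|^4}.$$
We have $V_l'>0$ everywhere and $V_l''>0$ off a discrete set. On a dense open set, the sum of these forms therefore vanishes only if every $M_l\xi=0$, which means $\xi=0$. ∎

The condition holds for the $t$ generators $(1+t/\nu)^{-\beta}$ and the generalized Gaussian generators $\exp(-t^\beta)$, for all $\beta,\nu>0$. It also holds for the $K$ generator in any dimension $k$. Indeed,
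$$\varphi(e^s)\propto\int\exp\big((\nu-k)u-e^{s-u}-\nu e^u\big)\,\mathrm du$$
is log-concave by Prékopa's theorem [15].

Taking $L=1$ gives the corresponding CES distributions. Taking $p$ rank-one matrices gives every invertible mixture of independent circular sources from these families. The number and the matrices of the factors are otherwise unrestricted. One may also multiply (1) by $\exp(-|h(z)|^\beta)$ for any homogeneous holomorphic polynomial $h$.

## III. COMPLEX-VALUED $S$-FUNCTIONALS

We use the definition in [1], with the scale constant absorbed into $\rho$ and with $\rho(\infty)=1$. Thus, $\rho$ is nondecreasing and left-continuous, it is continuous at zero with $\rho(0)=0$, and it equals one for large arguments. Let
$$\bar\rho=1-\rho,\qquad a=\sup\{t:\rho(t)=0\},\qquad c=\sup\{t:\rho(t)<1\},$$
and define
$$G_Q(\mu,\Sigma)=\mathrm E_Q\big[\bar\rho(d(x,\mu,\Sigma))\big],\qquad G=G_P .$$

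*Definition 2 ($S$-functional):* For $b\in(0,1)$, an $S$-functional of $Q$ is a minimizer of $|\Sigma|$ subject to $G_Q(\mu,\Sigma)\ge1-b$. For an empirical distribution, it is called an $S$-estimate.

When $\rho$ has a continuous derivative $w$, the estimating equations are
$$\begin{gathered}\mathrm E_Q[\rho(d)]=b,\qquad \mathrm E_Q[w(d)(x-\mu)]=0,\\ p\,\mathrm E_Q\big[w(d)(x-\mu)(x-\mu)^{\mathsf H}\big]=\mathrm E_Q[d\,w(d)]\,\Sigma .\end{gathered}\tag{2}$$
They are equivalent to [1, eqs. (3)–(4)] with the denominators cleared, as is seen by multiplying the scatter equation by $\Sigma^{-1}$ and taking the trace. They state that the constraint is active and that $(\mu,\Sigma)$ is a critical point of $G_Q$ at fixed determinant.

Any two scatter matrices are joined by a *geodesic*
$$\Sigma_t=Ae^{-tH}A^{\mathsf H},\tag{3}$$
with $A$ invertible and $H$ Hermitian. The determinant is constant along (3) exactly when $\operatorname{Tr}H=0$.

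## IV. ADMISSIBLE $\rho$ FUNCTIONS

We call $\rho$ *admissible* if $s\mapsto\bar\rho(e^s)$ is log-concave. This is immediate for the minimum volume ellipsoid (MVE), where $\bar\rho$ is the indicator of $[0,1]$. It is also immediate for the bisquare, where $\bar\rho(t)=(1-t)_+^3$.

For the other functions in [1], write $\bar\rho(e^s)=\int_s^\infty e^uw(e^u)\,\mathrm du$. Tail integrals preserve log-concavity, so it suffices that $tw(t)$ be log-concave in $\log t$. On $(a,c)$, the Rocke function has $tw(t)\propto t(t-a)(c-t)$. The $S_q$ function with $q<1$, built from a nominal distance density $f_D$, has
$$tw(t)\propto f_D(t)^{1-q}\big[t\ell'(t)-(1-q)\ell(t)^2\big],\qquad \ell(t)=-tf_D'(t)/f_D(t).$$
In the Gaussian case, $f_D\propto t^{p-1}e^{-t}$, and the bracket is a positive multiple of $(t-a)(c-t)$. In the $t$ case, $f_D\propto t^{p-1}(\nu+t)^{-\beta}$ with $\beta>p$, and the bracket is a positive multiple of $(t-a)(c-t)/(\nu+t)^2$. Every factor is log-concave in $\log t$, so these functions are admissible. The nominal density need not match the data.

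## V. PROPERTIES OF COMPLEX-VALUED $S$-FUNCTIONALS

We use three sets of assumptions.

(B0) $P$ is CLP with center $\mu_0$, and $\rho$ is admissible.

(B1) $P$ is strictly CLP.

(B2) $w=\rho'$ exists, is Lipschitz on $[0,\infty)$, and is $C^1$ outside a finite set.

All functions in Section IV except the MVE satisfy (B2). No moments are assumed.

Under (B0), the function $U(s)=-\log\bar\rho(e^s)$ is convex and nondecreasing, with $U(-\infty)=0$. Hence, if (B2) also holds, then $a<c$ and $w>0$ on $(a,c)$. In that case, $G$ can be differentiated twice under the expectation. This follows from dominated convergence, because the integrands have bounded support and the level sets of $d$ are null.

### A. LOCATION, SCATTER, AND UNIQUENESS

*Theorem 1 (Anderson-type inequality):* Assume (B0), and fix $\Sigma$ and $m\ne0$. Then $r\mapsto G(\mu_0+rm,\Sigma)$ is nonincreasing on $[0,\infty)$. Under (B1), its only maximizer is $r=0$. Under (B1) and (B2), its derivative is negative for every $r>0$.

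*Theorem 2 (Geodesic log-concavity):* Assume (B0). Then $t\mapsto\log G(\mu_0,\Sigma_t)$ is concave along every geodesic (3). Under (B1), it is strictly concave whenever $H\ne0$.

*Theorem 3 (Uniqueness):* Assume (B0) and (B1).

(a) For every $v>0$, $G$ has exactly one maximizer subject to $|\Sigma|=v$, and its location is $\mu_0$.

(b) For every $b\in(0,1)$, $P$ has exactly one $S$-functional, $(\mu_0,\Sigma_*)$.

(c) Under (B2), $(\mu_0,\Sigma_*)$ is the only solution of (2) for $Q=P$.

### B. PROOF OF THEOREMS 1–3

#### 1) LEMMAS

The first lemma is the main analytic step.

*Lemma 1 (Decreasing marginals):* Let $\Phi$ be psh on $\mathbb C\times\mathbb C^p$, with $\Phi(e^{j\alpha}\zeta,e^{j\alpha}z)=\Phi(\zeta,z)$ for all real $\alpha$. Then
$$g(\zeta)=\int_{\mathbb C^p}e^{-\Phi(\zeta,z)}\,\mathrm dz\in(0,\infty]$$
is a nonincreasing function of $|\zeta|$.

*Proof:* See Appendix A. ∎

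The second lemma excludes equality. It uses the fact that a strictly CLP density can be perturbed in both directions without leaving the class.

*Lemma 2 (Perturbation):* Let $P$ be strictly CLP with center zero. Let $q=(q_1,\dots,q_k)$ be real, bounded, and measurable, with bounded support. Let $D$ be a real function that is differentiable at $\mathrm E[q]$, and put
$$\Delta=\sum_i\partial_iD(\mathrm E[q])\,q_i .$$
If $P$ minimizes $D(\mathrm E_Q[q])$ over all CLP distributions $Q$ with center zero, then $\Delta^\circ$ has a zero in every nonempty open set.

*Proof:* Let $\Omega$ be the largest open set on which $\psi$ is $C^2$ with a positive definite Levi matrix. It is dense and invariant under phase rotations. For a real circular $\chi\in C_c^\infty(\Omega)$, the density proportional to $fe^{-\epsilon\chi}$ is CLP for all small $\epsilon$ of either sign. Differentiating at $\epsilon=0$ gives
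$$\int(\Delta-\mathrm E[\Delta])\,\chi f=0.$$
Apply this to circular averages of arbitrary test functions on $\Omega$. Since $f$ is circular and positive, $\Delta^\circ=\mathrm E[\Delta]$ almost everywhere on $\Omega$. The support of $\Delta^\circ$ is bounded, so $\mathrm E[\Delta]=0$. Finally, every nonempty open set meets $\Omega$ in a set of positive measure. ∎

We also use the extended continuous mapping theorem [16, Th. 18.11]. Suppose that $Q_n\to P$ weakly and that the measurable functions $h_n$ are uniformly bounded. Suppose further that, for $P$-almost every $x$, we have $h_n(x_n)\to h(x)$ whenever $x_n\to x$. Then
$$\mathrm E_{Q_n}[h_n]\to\mathrm E[h].\tag{4}$$
For compactness arguments, we write $d=\|Bx-u\|^2$, with $B=\Sigma^{-1/2}$ and $u=B\mu$.

*Lemma 3 (Compactness):* If $P$ has a density, $Q_n\to P$ weakly, and $\|(B_n,u_n)\|\to\infty$, then $\mathrm E_{Q_n}[\bar\rho(\|B_nx-u_n\|^2)]\to0$.

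*Proof:* Every subsequence has a further subsequence along which the normalized pairs converge to some $(B,u)\ne0$. For almost every $x$, $Bx\ne u$. For such $x$ and any $x_n\to x$, we have $\|B_nx_n-u_n\|\to\infty$. Now apply (4). ∎

#### 2) LOCATION

By equivariance, take $\mu_0=0$ and $\Sigma=I$. The function $U$ is convex, nondecreasing, and lower semicontinuous. It is therefore the increasing limit of finite, convex, nondecreasing functions $U_l\ge0$. Apply Lemma 1 to
$$\Phi(\zeta,z)=U_l(\log\|z-\zeta m\|^2)+\psi(z),$$
and let $l\to\infty$. Dominated convergence gives the first assertion of Theorem 1.

For the other assertions, rescale $m$ so that $r=1$. Suppose that $G(m,I)=G(0,I)$. The first assertion holds for every centered CLP distribution, so Lemma 2 applies with
$$\Delta(z)=\bar\rho(\|z\|^2)-\bar\rho(\|z-m\|^2).$$
Consider the open set
$$O=\{z:\|z\|^2>c+\|m\|^2,\ \|z-m\|^2<c\}.$$
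It contains $(\|m\|+\sqrt c-\eta)m/\|m\|$ for all small $\eta>0$. For $z\in O$, $\Delta$ is nonpositive on the whole circle $\{e^{j\alpha}z\}$ and negative near $z$. Thus $\Delta^\circ<0$ on $O$, contradicting Lemma 2.

Now assume (B2), and suppose that the derivative vanishes at $r=1$. Lemma 2 applies with
$$\Delta(z)=-\partial_r\bar\rho(\|z-rm\|^2)\big|_{r=1}=w(\|z-m\|^2)\big(\|z-m\|^2+\|m\|^2-\|z\|^2\big).$$
This is nonpositive whenever $\|z\|^2>c+\|m\|^2$. It is negative on the nonempty open set $O\cap\{\|z-m\|^2>a\}$, which gives the same contradiction. This proves Theorem 1.

#### 3) SCATTER

We use the following theorem of Berndtsson [6], [7, Th. 1.2]. If $\Phi(\tau,z)$ is psh on $\mathbb C\times\mathbb C^p$ and circular in $z$ for each fixed $\tau$, then $-\log\int e^{-\Phi(\tau,z)}\,\mathrm dz$ is subharmonic in $\tau$ or identically $-\infty$.

Take $\mu_0=0$ and $A=I$, and let
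$$\Phi(\tau,z)=U_l(\log\|e^{\tau H/2}z\|^2)+\psi(z).$$
This is psh because $e^{\tau H/2}z$ is holomorphic in $(\tau,z)$. The integral lies in $(0,1]$ and depends only on $\operatorname{Re}\tau$, so its negative logarithm is convex. Letting $l\to\infty$ proves concavity.

Suppose that concavity is not strict for some $H\ne0$. After a reparameterization and a linear change of coordinates, $\log G(0,e^{-tH})$ is affine on $[-1,1]$. Apply Lemma 2 with $q_t(z)=\bar\rho(z^{\mathsf H}e^{tH}z)$ for $t\in\{-1,0,1\}$, and with $D(y)=2\log y_0-\log y_1-\log y_{-1}$. The resulting function
$$\Delta=\frac{2q_0}{\mathrm E[q_0]}-\frac{q_1}{\mathrm E[q_1]}-\frac{q_{-1}}{\mathrm E[q_{-1}]}$$
is circular. It is negative on the open set where $\|z\|^2>c>\min_\pm z^{\mathsf H}e^{\pm H}z$. This set is nonempty because $H$ has a nonzero eigenvalue. The contradiction proves Theorem 2.

#### 4) UNIQUENESS

The function $G$ is positive. It is continuous because $P$ has a density and $\rho$ is monotone. By Lemma 3, it attains its maximum on $\{|\Sigma|=v\}$. Every maximizer has location $\mu_0$ by Theorem 1. Two distinct maximizers would contradict Theorem 2 at their geodesic midpoint. This proves (a).

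The feasible set in Definition 2 is nonempty, and Lemma 3 shows that it is bounded in $(B,u)$. Along a minimizing sequence, $|B|$ stays away from zero, so a minimizer exists. No point with the minimal determinant can have $G>1-b$, since its scatter matrix could then be shrunk. Every minimizer therefore has $G=1-b$ and maximizes $G$ at that determinant. Part (b) follows from (a). Under (B2), the minimizer also solves (2).

Conversely, let $(\mu,\Sigma)$ solve (2). Theorem 1 gives $\mu=\mu_0$. Theorem 2 then shows that this critical point maximizes $G$ at its determinant, with maximum $1-b$. For $t>1$, we have $G(\mu_0,t\Sigma_*)>1-b$ because $f>0$. Hence $|\Sigma|$ cannot exceed $|\Sigma_*|$, and (b) gives $\Sigma=\Sigma_*$. ∎

#### 5) COMMENTS

Berndtsson's theorem does not apply directly to Lemma 1, because $\Phi(\zeta,\cdot)$ need not be circular when $\zeta\ne0$.

The lemma has a geometric consequence. Let $h$ be a holomorphic polynomial of degree $N\ge1$, with top homogeneous part $h_N$. Take $\Phi=l\log^+|\zeta^Nh(z/\zeta)|+\delta\|z\|^2$, and let $l\to\infty$ and then $\delta\downarrow0$. Comparing $\zeta=1$ with $\zeta=0$ gives
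$$\operatorname{vol}\{|h|\le1\}\le\operatorname{vol}\{|h_N|\le1\}.$$
The proof of the lemma also works for $p=1$, where this is Pólya's theorem [14]. The real-valued analog fails: $\{|x^2-1|\le1\}$ has length $2\sqrt2$, whereas $\{x^2\le1\}$ has length $2$.

Circularity alone does not give uniqueness. In $\mathbb C^3$, consider the equal mixture of the three centered complex Gaussians with covariances $\delta I+e_le_l^{\mathsf H}$, where the $e_l$ are the coordinate vectors. Take $b=1/2$. For a large fixed $T$, the pair $(0,T\operatorname{diag}(1,1,\delta))$ is feasible for all $\delta\le1$, and its determinant tends to zero with $\delta$. A unique solution would have the form $(0,tI)$ by symmetry, and feasibility keeps $t$ away from zero. Uniqueness therefore fails for small $\delta$.

### C. RELATED ESTIMATORS

An $MM$-functional [4] minimizes $\mathrm E[\rho_1(d)]$ subject to $|\Sigma|=|\Sigma_*|$. By Theorem 3(a), it is unique under (B0) and (B1) whenever $\rho_1$ is also admissible.

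The minimum covariance determinant (MCD) functional with coverage $\beta\in(0,1)$ is the mean and covariance of $\phi\,\mathrm dP/\beta$. Here, $\phi$ minimizes the determinant of that covariance subject to $0\le\phi\le1$ and $\mathrm E[\phi]=\beta$. Its uniqueness at real unimodal elliptical distributions is proved in [17].

*Corollary 1 (MCD):* At a strictly CLP distribution, the complex MCD functional exists and is unique, and its location is $\mu_0$.

*Proof:* Let $\mu_\phi$ and $C_\phi$ be the trimmed mean and covariance. For $|\Sigma|=1$, the arithmetic–geometric mean inequality gives $\mathrm E[\phi d]\ge\beta p|C_\phi|^{1/p}$. Equality holds exactly when $\mu=\mu_\phi$ and $\Sigma\propto C_\phi$.

For fixed $(\mu,\Sigma)$, we have $\mathrm E[\phi d]\ge\beta r-\mathrm E[(r-d)_+]$. Equality holds exactly when $r$ is the $\beta$-quantile of $d$ and $\phi$ is almost everywhere the indicator of $\{d\le r\}$. Thus, MCD solutions correspond one-to-one to the minimizers on $\{|\Sigma|=1\}$ of
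$$T(\mu,\Sigma)=\max_{r>0}\ r\,[\beta-G(\mu,r\Sigma)],$$
where $G$ is formed with $\bar\rho(t)=(1-t)_+$. This choice is admissible.

The function $T$ is lower semicontinuous, and by Lemma 3 it tends to infinity with $\|(B,u)\|$. A minimizer therefore exists. Using the optimal $r$ for $(\mu_0,\Sigma)$, Theorem 1 gives $T(\mu_0,\Sigma)<T(\mu,\Sigma)$ for $\mu\ne\mu_0$. Using the optimal $r$ for the geodesic midpoint of two distinct matrices, Theorem 2 shows that $T(\mu_0,\cdot)$ is smaller there than at one of the endpoints. ∎

## VI. COMPARISON WITH REAL-VALUED $S$-ESTIMATORS

Definition 2 reads the same over $\mathbb R$ and $\mathbb C$, and so does the formula
$$f_k(x)\propto\exp\left(-\left|\frac{x_1^4-14x_1^2x_2^2+x_2^4}{2}\right|^{2k}-\frac{\|x\|^2}{k}\right),\qquad k=1,2,\dots\tag{5}$$
Over either field, it defines a smooth, symmetric density that decreases strictly along rays.

*Theorem 4 (Failure over the reals):* Let $b=1/2$. On $\mathbb C^2$, the density (5) has a unique MVE functional for every $k$. On $\mathbb R^2$, it has at least two for all sufficiently large $k$.

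*Proof:* On $\mathbb C^2$, $-\log f_k$ is circular and smooth, and its Levi matrix is at least $I/k$. Hence Theorem 3 applies. For $\mathbb R^2$, see Appendix B. ∎

## VII. FINITE-SAMPLE SOLUTIONS

An empirical distribution is not CLP. Nevertheless, the absence of spurious solutions extends to a full weak neighborhood of $P$. No restriction is placed on the parameter space.

*Theorem 5 (Single solution):* Assume (B0)–(B2), and fix $b\in(0,1)$. There is an $\varepsilon>0$, depending on $P$, $\rho$, and $b$, with the following property. Let $Q$ be any distribution at Prokhorov distance less than $\varepsilon$ from $P$, and let $|b'-b|<\varepsilon$. Then (2), with $b'$ in place of $b$, has exactly one solution, which is the unique $S$-functional of $Q$. This solution tends to $(\mu_0,\Sigma_*)$ as $(Q,b')\to(P,b)$.

*Proof:* See Appendix C. ∎

*Corollary 2 (Samples and outliers):* Assume (B0)–(B2). Let $x_1,x_2,\dots$ be i.i.d. from $P$, let the tuning constants satisfy $b_n\to b$, and let $0\le\eta<\varepsilon$.

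(a) Almost surely, for all large $n$, the sample equations have exactly one solution, however at most $\eta n$ observations are replaced.

(b) Without replacements, this solution converges almost surely to $(\mu_0,\Sigma_*)$. If $b_n=b+o(n^{-1/2})$, then $\sqrt n(\widehat\mu_n-\mu_0,\widehat\Sigma_n-\Sigma_*)$ is asymptotically normal, with independent location and scatter components.

*Proof:* Empirical distributions converge weakly almost surely, and the replacements move them by at most $\eta$ in Prokhorov distance. Theorem 5 gives (a) and consistency.

Appendix C writes (2) in terms of an estimating function $\Psi$. It is bounded and uniformly Lipschitz near the solution, and its expectation has a nonsingular derivative $J$. The standard theorem on $Z$-estimators [16, Th. 5.21] gives asymptotic normality, with covariance $J^{-1}\operatorname{Cov}(\Psi)J^{-\top}$ in the coordinates used there. At the solution, the location component of $\Psi$ is odd in $x-\mu_0$, and the other components are even. Also, $G$ is even in $\mu-\mu_0$. Hence the location–scatter blocks of both $\operatorname{Cov}(\Psi)$ and $J$ vanish. ∎

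The corollary covers the maximum-breakdown choice $b_n=(n-p-1)/(2n)$ used in [1].

The reweighting algorithm in [1] computes the mean $\mu'$ and covariance $C$ with weights $w(d)$, and then rescales $C$ to meet the constraint with equality. Its descent property for concave $\rho$ is classical [18, Sec. 9.6]. Theorem 5 turns descent into global optimality.

*Corollary 3 (Global convergence):* In the setting of Theorem 5, suppose that $\rho$ is concave, as the bisquare is. From any starting pair, rescaled to meet the constraint, the algorithm converges to the $S$-functional of $Q$.

*Proof:* The value of $\varepsilon$ in Appendix C makes the feasible set compact in $(B,u)$, with singular $B$ allowed. It follows that every complex affine hyperplane has $Q$-mass less than $1-b'$. Since $Q(d<c)\ge1-b'$ and $w>0$ on $[0,c)$, the matrix $C$ is nonsingular.

The function $t\mapsto\mathrm E_Q[\rho(d(x,\mu',tC))]$ decreases continuously from $Q(x\ne\mu')>b'$ to zero, strictly once it is below its initial value. The rescaling is therefore unique, and the update is continuous.

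Let $\Sigma''\propto C$ have determinant $|\Sigma|$, and put $d''=d(x,\mu',\Sigma'')$. At that determinant, $(\mu',\Sigma'')$ uniquely minimizes the mean squared distance weighted by the current $w(d)$. By concavity,
$$\mathrm E_Q[\rho(d'')]\le b'+\mathrm E_Q[w(d)(d''-d)]\le b'.$$
The last inequality is strict unless $(\mu,\Sigma)$ solves (2). Thus, each update strictly lowers the determinant, except at a solution. The iterates stay in a compact set of nonsingular pairs. By continuity, every limit point solves (2), and there is only one solution. ∎

## VIII. CONCLUSION

At strictly CLP distributions, complex $S$- and $MM$-functionals with admissible $\rho$ functions are unique, as is the MCD functional. Under (B2), the $S$-estimating equations also have a single solution throughout a weak neighborhood of the model. These results rely on the complex structure, since the same density formula can give several solutions over the reals.

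Two limitations should be noted. The radius $\varepsilon$ is not quantified and is not claimed to approach the breakdown point, so robust initialization is still needed under heavy contamination. Also, noncircular data, such as fixed-phase finite constellations in noise, lie outside the CLP class.

## APPENDIX

### A. PROOF OF LEMMA 1

#### 1) REDUCTION

Convolving $\Phi$ with shrinking radial mollifiers and adding $\delta\|z\|^2$, with $\delta\downarrow0$, gives functions that decrease to $\Phi$. By monotone convergence, we may assume that $\Phi=\Phi_0+\delta\|z\|^2$, where $\Phi_0$ is smooth, psh, and jointly circular. The sub-mean-value inequality on circles about the origin gives $\Phi_0\ge\Phi_0(0)$. Hence $g$ is bounded and continuous. By circularity, $g(\zeta)=\gamma(|\zeta|^2)$ for some function $\gamma$.

#### 2) A MOMENT INEQUALITY

Fix $\lambda>0$, and let $\|\cdot\|_\lambda$ be the norm of $L^2(\mathbb C^{p+1},e^{-\Phi-\lambda|\zeta|^2})$. This space contains all polynomials. Let $\Pi$ be the orthogonal projection onto its closed subspace of entire functions. Let $\mathcal H_k$ be the space of homogeneous holomorphic polynomials of degree $k$ in $(\zeta,z)$, with $\mathcal H_{-1}=\{0\}$.

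As in [7], we use Hörmander's estimate [19, Th. 2.2.1′]. Suppose that $\Theta(y)-\|y\|^2$ is psh on $\mathbb C^N$ and that $\omega$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\omega|^2e^{-\Theta}<\infty$. Then $\bar\partial u=\omega$ has a solution with $\int|u|^2e^{-\Theta}\le\int|\omega|^2e^{-\Theta}$.

For $F\in\mathcal H_k$, apply this to $\omega=F\,\mathrm d\bar\zeta$ in the coordinates $(\sqrt\lambda\,\zeta,\sqrt\delta\,z)$. Since $\bar\zeta F-u$ is entire and square integrable,
$$\|\bar\zeta F-\Pi(\bar\zeta F)\|_\lambda^2\le\lambda^{-1}\|F\|_\lambda^2.\tag{6}$$

Let $T_k:\mathcal H_k\to\mathcal H_{k+1}$ be multiplication by $\zeta$, with $T_{-1}=0$. Joint phase rotations are unitary and commute with $\Pi$. Rotation by $\alpha$ multiplies $\bar\zeta F$ by $e^{j(k-1)\alpha}$. Therefore $\Pi(\bar\zeta F)\in\mathcal H_{k-1}$, and it is the image of $F$ under the adjoint of $T_{k-1}$. By (6) and the Pythagorean theorem,
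$$\|T_kF\|_\lambda^2=\|\bar\zeta F\|_\lambda^2\le\big(\|T_{k-1}\|^2+\lambda^{-1}\big)\|F\|_\lambda^2 .$$
Induction gives $\|T_{k-1}\|^2\le k/\lambda$. Applying this bound to $\zeta^{k-1}$ yields
$$\lambda\int_0^\infty s^ke^{-\lambda s}\gamma(s)\,\mathrm ds\le k\int_0^\infty s^{k-1}e^{-\lambda s}\gamma(s)\,\mathrm ds\tag{7}$$
for all $k\ge1$ and $\lambda>0$.

#### 3) INVERSION

We finish with the Post–Widder inversion argument. Inequality (7) states that
$$I_k(\lambda)=\frac{\lambda^k}{(k-1)!}\int_0^\infty s^{k-1}e^{-\lambda s}\gamma(s)\,\mathrm ds$$
has a nonnegative derivative. Thus, $I_k(k/s)=\mathrm E[\gamma(sY_k)]$ is nonincreasing in $s>0$, where $Y_k$ is gamma distributed with mean one and variance $1/k$. Since $\gamma$ is bounded and continuous, these functions converge to $\gamma(s)$. Hence $\gamma$ is nonincreasing. ∎

### B. PROOF OF THEOREM 4

In polar coordinates on $\mathbb R^2$, the quartic in (5) equals $r^4(2\cos4\vartheta-1)$. Define
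$$\mathcal K=\{r^2<R(\vartheta)\},\qquad R(\vartheta)=|\cos4\vartheta-\tfrac12|^{-1/2}.$$
In terms of the complete elliptic integral $K$ of the first kind, as a function of its modulus, the area of $\mathcal K$ is
$$\int_0^\pi|\cos u-\tfrac12|^{-1/2}\,\mathrm du=\sqrt2\,\big[K(1/2)+K(\sqrt3/2)\big]\in(5.4,5.5).$$
The unnormalized densities (5) are dominated by $\exp(1-r^8/R^4)$, which is integrable because $R$ is. They converge almost everywhere to the indicator of $\mathcal K$. Hence $f_k$ converges in $L^1$ to the uniform density on $\mathcal K$.

The disc $\{r^2\le s\}$ meets $\mathcal K$ in area $\frac12\int_0^{2\pi}\min(s,R)\,\mathrm d\vartheta$. At $s=\min R=\sqrt{2/3}$, this is less than $2.6$. At $s=\sqrt2$, it is at least $\frac\pi2(\sqrt2+\sqrt{2/3})>3.5$, since $R\ge\sqrt2$ whenever $\cos4\vartheta\ge0$. We can therefore fix $s\in(\sqrt{2/3},\sqrt2)$ so that the disc covers exactly half of $\mathcal K$. Put $\gamma=\frac12-s^{-2}\in(-1,0)$. Then $R>s$ exactly when $\cos4\vartheta>\gamma$.

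The ellipses $\{e^tx_1^2+e^{-t}x_2^2\le s\}$ all have area $\pi s$. Their squared radial functions are
$$s_t(\vartheta)=\frac{s}{\cosh t+\sinh t\cos2\vartheta},\qquad\text{with}\quad \dot s_0=-s\cos2\vartheta,\quad\ddot s_0=s\cos4\vartheta.$$
Let $\mathcal A(t)=\frac12\int\min(s_t,R)\,\mathrm d\vartheta$ be the area that they share with $\mathcal K$. The graph of $R$ crosses the level $s$ transversally at eight angles. Near $t=0$, we thus have $\mathcal A'(t)=\frac12\int_{s_t<R}\dot s_t\,\mathrm d\vartheta$, where the endpoints move smoothly. A quarter-turn shows that $\mathcal A'(0)=0$. Differentiating again gives
$$\mathcal A''(0)=\frac12\int_{\cos4\vartheta>\gamma}\ddot s_0\,\mathrm d\vartheta-\frac12\sum_{R(\vartheta)=s}\frac{\dot s_0^{\,2}}{|R'|}.$$
At each crossing, $\dot s_0^{\,2}=s^2(1+\gamma)/2$ and $|R'|=2s^3\sqrt{1-\gamma^2}$. Using $1-\gamma-s^{-2}=1/2$, we obtain
$$\mathcal A''(0)=s\sqrt{1-\gamma^2}-\frac{1+\gamma}{s\sqrt{1-\gamma^2}}=\frac s2\sqrt{\frac{1+\gamma}{1-\gamma}}>0 .$$

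Some ellipse of area $\pi s$ therefore covers more than half of $\mathcal K$. After being shrunk slightly, it still does so, while the centered disc of the same area covers less than half. Both strict inequalities persist under $f_k$ for large $k$. Hence no centered disc is an MVE.

An MVE exists by the compactness argument of Section V, which also applies over $\mathbb R$. Since $f_k$ is invariant under a quarter-turn, a unique MVE would be a centered disc. There are thus at least two. ∎

### C. PROOF OF THEOREM 5

It suffices to prove the assertions for all large $n$ along arbitrary sequences $Q_n\to P$ and $b_n\to b$. By equivariance, take $(\mu_0,\Sigma_*)=(0,I)$.

#### 1) EXISTENCE

Consider the pairs $(B,u)$, with $B$ positive semidefinite, for which $\mathrm E_{Q_n}[\rho(\|Bx-u\|^2)]\le b_n$. They form a closed set that contains $(\delta I,0)$ for small $\delta>0$. By Lemma 3, these sets are uniformly bounded for large $n$. Hence $|B|$ attains a positive maximum, which gives an $S$-functional. As in Section V, every $S$-functional solves (2).

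#### 2) CONVERGENCE OF ALL SOLUTIONS

Let $(B_n,u_n)$ be any solutions, and let $(B,u)$ be a subsequential limit. Put $y=Bx-u$ and $W=w(\|y\|^2)$. By (4),
$$\mathrm E[\rho(\|y\|^2)]=b,\qquad\mathrm E[Wy]=0,\qquad p\,\mathrm E[Wyy^{\mathsf H}]=\mathrm E[W\|y\|^2]\,I .$$
The continuous function $\rho(\|y\|^2)$ takes the value $b$ somewhere, so $\|y\|^2\in(a,c)$ on a nonempty open set. Since $f>0$, both $\mathrm E[W]$ and $\mathrm E[W\|y\|^2]$ are positive.

If $e^{\mathsf H}B=0$ for a unit vector $e$, then $e^{\mathsf H}y$ is constant. The second equation forces this constant to be zero, which contradicts the third. Hence $B$ is nonsingular, and Theorem 3(c) gives $(B,u)=(I,0)$.

#### 3) NONDEGENERACY

Use the real coordinates $\theta=(m,H,s)$, where $\mu=m$, $\Sigma=e^{-H-sI}$, and $H$ is Hermitian with zero trace. Let
$$\Psi(x,\theta)=\big(\nabla_{m,H}\,\bar\rho(d),\ \bar\rho(d)-1+b\big).$$
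The equations for $(Q_n,b_n)$ read $\mathrm E_{Q_n}[\Psi]=(0,b-b_n)$. The derivative of $\mathrm E[\Psi]$ at $\theta=0$ is
$$J=\begin{bmatrix}\nabla^2_{m,H}G&*\\0&-\mathrm E[d\,w(d)]\end{bmatrix}.$$
The last diagonal entry is negative. The mixed $(m,H)$ derivatives vanish because $G$ is even in $m$. By Theorems 1 and 2, the $m$ and $H$ blocks are negative semidefinite. We show that both are definite.

Suppose that the second derivative vanishes in a direction $m\ne0$. By Theorem 1, Lemma 2 applies to $\Delta=-\partial_r^2\bar\rho(\|z-rm\|^2)|_{r=0}$. Its circular average is
$$\Delta^\circ(z)=2w'(\|z\|^2)\,|m^{\mathsf H}z|^2+2w(\|z\|^2)\,\|m\|^2 .$$
Choose $z$ with $m^{\mathsf H}z=0$, scaled so that $\|z\|^2\in(a,c)$ avoids the finite exceptional set in (B2). Then $\Delta^\circ>0$ near $z$, which is a contradiction.

Suppose instead that it vanishes in a traceless direction $H\ne0$. Let $q_i=\partial_t^i\bar\rho(z^{\mathsf H}e^{tH}z)|_{t=0}$ for $i=0,1,2$, and let $D(y)=y_1^2-y_0y_2$. By Theorem 2, $D(\mathrm E_Q[q])\ge0$ for every centered CLP distribution $Q$. At $P$, we have $\mathrm E[q_1]=\mathrm E[q_2]=0$. Lemma 2 thus applies to the circular function
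$$\Delta(z)=(1-b)\big[w'(\|z\|^2)(z^{\mathsf H}Hz)^2+w(\|z\|^2)\|Hz\|^2\big].$$
Since $H$ has eigenvalues of both signs, there is a $z$ with $z^{\mathsf H}Hz=0$ and $Hz\ne0$. Scaling it as before gives $\Delta>0$ nearby, which is again a contradiction. Hence $J$ is nonsingular.

#### 4) UNIQUENESS

Suppose that there are distinct solutions $\theta_n$ and $\theta_n'$ for infinitely many $n$. Both tend to zero by part 2). Along a subsequence, $(\theta_n-\theta_n')/\|\theta_n-\theta_n'\|$ tends to a unit vector $e$. Define
$$h_n(x)=\frac{\Psi(x,\theta_n)-\Psi(x,\theta_n')}{\|\theta_n-\theta_n'\|},$$
so that $\mathrm E_{Q_n}[h_n]=0$.

For $\theta$ near zero, $\Psi$ vanishes when $x$ is outside a fixed ball, and it is Lipschitz in $\theta$ uniformly in $x$. The $h_n$ are therefore uniformly bounded. Moreover, $\Psi$ is continuously differentiable near $(x,0)$ unless $\|x\|^2$ lies in a finite set. For almost every $x$ and any $x_n\to x$, it follows that $h_n(x_n)\to\partial_\theta\Psi(x,0)e$. By (4), $Je=0$, contradicting part 3). ∎
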